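# A Short Proof of the Graph Cut Reductions for Multicolor Image Restoration

Claude

*Autonomous unpublished manuscript*

Keywords: Bayesian image restoration; Potts model; multiway cut; minimum cut

## Abstract

*Boykov, Veksler and Zabih gave two graph constructions for the maximum* a posteriori *(MAP) restoration of an image under independent noise, with non-negative pairwise interactions. A generalized Potts prior leads to a minimum multiway cut. A linear prior on consecutive integer intensities leads to a minimum two terminal cut. We derive both theorems, for the original graphs and weights, from one short lemma that compares two cuts. A single inequality shows both that a minimum cut defines an image and that this image is optimal. A separate argument shows that the large constants in the second construction can be replaced by arbitrary positive ones.*

# 1 Introduction

Since the work of Geman and Geman (1984), a standard way to restore a noisy image has been to give the unknown scene a Markov random field prior and look for the MAP estimate. For two colors, Greig *et al.* (1989) obtained this estimate from one minimum cut. Boykov, Veksler and Zabih (1998a, 1998b) allowed any number of colors and any independent noise. They reduced the generalized Potts model to the multiway cut problem, and linear site interactions to the two terminal cut problem.

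Each of their two proofs has three stages. An exchange argument first shows that a minimum cut is *feasible*, meaning that it specifies one label per pixel. A class of *irreducible* feasible cuts is then put in bijection with the labelings, a step left to the reader in the linear case. Last, the cost of an irreducible feasible cut is computed. The Potts proof also passes through a rewritten energy function. The familiar brief accounts in Boykov *et al.* (2001) and Ishikawa (2003) use different graphs, on which feasibility is automatic, and so do not cover the original statements.

We prove both original statements with one lemma. Given an arbitrary cut, we choose a labeling consistent with it, and the lemma says that the boundary of this labeling costs no more than the cut. Optimality follows from this inequality, and feasibility from its case of equality. The two exchange arguments, the irreducible cuts, the two bijections and the rewritten energy are no longer needed. What remains for each model is to add up the weights on a boundary.

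The constructions belong to Boykov *et al.* So does the observation that a single $t$-link (an edge carrying the data) outweighs all the $n$-links (edges between neighbors) at its pixel. Bounding a cut from below by paths that it must meet is the easy direction of the max flow-min cut theorem of Ford and Fulkerson (1962). Our contribution is the shorter route from these ingredients to the theorems. No outside result is used in the proofs.

Section 2 fixes the notation and proves the lemma. In section 3 we apply it to the generalized Potts model. In section 4 we apply it to linear site interactions, and then show independently that the large constants in that construction are unnecessary.

# 2 Bayesian restoration and graph cuts

## 2.1 The energy function

Let $\mathcal P$ be a finite set of pixels and $\mathcal E_{\mathcal N}$ the set of unordered pairs of neighbors. A *configuration* $f$ gives each pixel $p$ a label $f_p$ from $\mathcal L=\{1,\dots,k\}$, where $k\ge2$. Let $g(i_p,l)$ be the probability of the observed intensity $i_p$ when the true label is $l$, and put
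$$D_p(l)=-\ln g(i_p,l)\in[0,\infty].$$
Each pair of neighbors has a finite weight $w_{pq}\ge0$, which Boykov *et al.* write as $2u_{\{p,q\}}$. Let $W_p$ be the sum of $w_{pq}$ over the neighbors $q$ of $p$.

The MAP estimates are the configurations that minimize
$$\sum_{p\in\mathcal P}D_p(f_p)+\sum_{\{p,q\}\in\mathcal E_{\mathcal N}}w_{pq}\,d(f_p,f_q),$$
where the distance $d$ between labels is set by the prior. We assume throughout that some configuration has finite energy, since otherwise the posterior is undefined.

## 2.2 Comparing two cuts

Both of our graphs are undirected and have non-negative weights. Each vertex is either a terminal or belongs to one pixel. Each edge is either an *$n$-link*, joining vertices of two neighboring pixels, or a *$t$-link*, belonging to one pixel. The weights will satisfy the following condition.

**(H)** Each $t$-link of a pixel weighs more than all the $n$-links at the vertices of that pixel together.

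A *cut* is a set of edges that meets every path between distinct terminals. The cost $|\mathcal C|$ of a set of edges $\mathcal C$ is its total weight.

A *coloring* assigns a terminal to every vertex as its color, with each terminal assigned to itself. Its *boundary* is the set of edges whose ends differ in color, and is clearly a cut. We call a coloring *anchored* if every vertex of every pixel $p$ is joined to a terminal by a one-colored path of $t$-links of $p$. This path is the *anchor* of the vertex.

**Lemma 1** *Assume (H). Let $\mathcal B$ be the boundary of an anchored coloring, and let $\mathcal C$ be a cut of finite cost that contains every $t$-link of $\mathcal B$. Then $|\mathcal B|\le|\mathcal C|$, and equality implies that $\mathcal B$ and $\mathcal C$ have the same $t$-links.*

PROOF: An edge $e\in\mathcal B\setminus\mathcal C$ is an $n$-link whose ends differ in color. Together with the anchors of its ends, it forms a path between distinct terminals. So $\mathcal C$ contains a $t$-link on one of these anchors. This $t$-link is not in $\mathcal B$, because anchors are one-colored. Charge the weight of $e$ to it.

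A $t$-link of $\mathcal C\setminus\mathcal B$ is charged only by $n$-links at its own pixel, so by (H) it is charged less than its weight. Hence $|\mathcal B\setminus\mathcal C|\le|\mathcal C\setminus\mathcal B|$, strictly if $\mathcal C\setminus\mathcal B$ contains a $t$-link. Add $|\mathcal B\cap\mathcal C|$ to both sides. ■

# 3 The generalized Potts model

Under this prior any two distinct labels are at distance one, so the energy is
$$E(f)=\sum_{p\in\mathcal P}D_p(f_p)+\sum_{\substack{\{p,q\}\in\mathcal E_{\mathcal N}\\ f_p\ne f_q}}w_{pq}.\tag{1}$$

## 3.1 Multiway cut formulation

We recall the graph $\mathcal G$ of Boykov *et al.* (1998a). Let $f^*$ minimize $E$, and let $K(p)$ be any real constants with $K(p)>D_p(f_p^*)$. The labels retained at $p$ are
$$\mathcal L_p=\{\,l\in\mathcal L: D_p(l)<K(p)\,\},$$
so that $f_p^*\in\mathcal L_p$. The terminals of $\mathcal G$ are the labels, and each pixel is a single vertex. Neighbors $p,q$ are joined by an $n$-link of weight $w_{pq}$. For each $l\in\mathcal L_p$, the pixel $p$ has a $t$-link $\{p,l\}$ of weight
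$$K(p)-D_p(l)+W_p.$$
This exceeds $W_p$, so (H) holds.

A cut $\mathcal C$ on $\mathcal G$ is *feasible* if exactly one $t$-link of each pixel lies outside it. In that case $f_p^{\mathcal C}$ denotes the label at the end of this link.

**Theorem 1** *Every minimum multiway cut $\mathcal C$ on $\mathcal G$ is feasible, and $f^{\mathcal C}$ minimizes the energy (1) over all configurations.*

PROOF: Given $f$ with $f_p\in\mathcal L_p$ for all $p$, give each pixel $p$ the color $f_p$. The links $\{p,f_p\}$ are anchors. The boundary $\mathcal B_f$ consists of all the other $t$-links and the $n$-links with $f_p\ne f_q$. Thus $|\mathcal B_f|=A+E(f)$, where the constant $A$ is the total weight of all $t$-links minus $\sum_p\big(K(p)+W_p\big)$.

The cut $\mathcal C$ spares at most one $t$-link of each pixel $p$, since two would connect distinct terminals. Let $f_p$ be the label of that link, or any element of $\mathcal L_p$ if there is none. Then $\mathcal C$ contains every $t$-link of $\mathcal B_f$. By Lemma 1 and the minimality of $\mathcal C$,
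$$A+E(f)=|\mathcal B_f|\le|\mathcal C|\le|\mathcal B_{f^*}|=A+E(f^*).\tag{2}$$
So $f$ minimizes $E$ and equality holds throughout. Therefore $\mathcal C$ has the same $t$-links as $\mathcal B_f$, which says that $\mathcal C$ is feasible and $f^{\mathcal C}=f$. ■

In the variant of Boykov *et al.* (2001) every pixel is joined to every terminal, and then all cuts that are minimal under inclusion are feasible. This fails on $\mathcal G$. For two neighboring pixels with $k=2$, $\mathcal L_p=\{1\}$ and $\mathcal L_q=\{2\}$, the graph is the path $1,p,q,2$, and either $t$-link alone is an infeasible cut. Only the weights prevent such a cut from being a minimum. Any proof of Theorem 1 must therefore compare $t$-links with $n$-links, as (H) does.

## 3.2 Approximate multiway cuts

Boykov *et al.* (1998a) caution that an approximation algorithm, such as that of Dahlhaus *et al.* (1994), may return an infeasible cut. Neither our choice of $f$ nor the first inequality in (2) uses minimality. So every multiway cut $\mathcal C$ on $\mathcal G$, feasible or not, yields a configuration $f$ with
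$$E(f)-E(f^*)\le|\mathcal C|-|\mathcal C^*|,$$
where $\mathcal C^*$ is a minimum multiway cut. This bound is additive. Because of the constant $A$, it does not transfer an approximation ratio.

# 4 Linear site interactions

For the second prior the energy is
$$\tilde E(f)=\sum_{p\in\mathcal P}D_p(f_p)+\sum_{\{p,q\}\in\mathcal E_{\mathcal N}}w_{pq}\,|f_p-f_q|.\tag{3}$$
Here it matters that the labels are consecutive integers. The original count of severed $n$-links relies on the same unit spacing.

## 4.1 Two terminal cut formulation

The graph $\tilde{\mathcal G}$ of Boykov *et al.* (1998a) has terminals $R$ and $S$. Each pixel $p$ has vertices $p_1,\dots,p_{k-1}$, and we write $p_0=R$ and $p_k=S$. The *column* of $p$ is the path formed by its $t$-links
$$t_j^p=\{p_{j-1},p_j\},\qquad 1\le j\le k,$$
where $t_j^p$ has weight $K_p+D_p(j)$. At each level $j=1,\dots,k-1$, neighbors $p,q$ are joined by an $n$-link $\{p_j,q_j\}$ of weight $w_{pq}$. The real constants $K_p$ are chosen so that
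$$K_p>(k-1)W_p.\tag{4}$$
Since $D_p\ge0$, this gives (H).

A cut $\mathcal C$ on $\tilde{\mathcal G}$ is *feasible* if it contains exactly one $t$-link $t_j^p$ of each column, and then $f_p^{\mathcal C}=j$.

**Theorem 2** *Assume (4). Every minimum cut $\mathcal C$ on $\tilde{\mathcal G}$ is feasible, and $f^{\mathcal C}$ minimizes the energy (3).*

PROOF: Given a configuration $f$, color $p_j$ with $R$ if $j<f_p$ and with $S$ otherwise. Each column falls into two one-colored paths, which supply the anchors. The boundary $\mathcal B_f$ consists of the links $t^p_{f_p}$ and the $n$-links $\{p_j,q_j\}$ with $\min(f_p,f_q)\le j<\max(f_p,f_q)$. Thus
$$|\mathcal B_f|=\sum_pK_p+\tilde E(f).\tag{5}$$
In particular, the minimum cut $\mathcal C$ has finite cost.

Every column joins $R$ to $S$, so we can choose $f$ with $t^p_{f_p}\in\mathcal C$ for all $p$. By Lemma 1 and minimality,
$$|\mathcal B_f|\le|\mathcal C|\le|\mathcal B_{f'}|\qquad\text{for every configuration }f'.$$
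By (5), $f$ minimizes $\tilde E$. Taking $f'=f$ gives equality in Lemma 1, so $\mathcal C$ is feasible and $f^{\mathcal C}=f$. ■

Layered graphs of this kind were introduced for stereo by Roy and Cox (1998). Ishikawa and Geiger (1998) and Ishikawa (2003) use a directed version, in which edges of infinite capacity prevent a second crossing of a column. Ishikawa's construction handles all convex interactions, which we do not treat.

## 4.2 Removing the large constants

Both original theorems are now proved. We add that for linear interactions neither condition (4) nor infinite capacities are needed. The tool is the standard submodular inequality for cuts. We have not seen this consequence of it stated elsewhere.

**Theorem 3** *The conclusion of Theorem 2 holds without (4), provided that all $t$-links have positive weight. In particular it holds for any constants $K_p>0$.*

PROOF: Equation (5) does not use (4), so $|\mathcal C|$ is finite. Write $1$ and $0$ for the colors $R$ and $S$. Let $x(v)=1$ if $v$ can be reached from $R$ while avoiding $\mathcal C$, and $x(v)=0$ otherwise. The boundary $\mathcal B$ of $x$ is contained in $\mathcal C$. It is therefore a minimum cut, and it has the same $t$-links as $\mathcal C$ because these have positive weight. It is enough to show that $x(p_0)\ge\dots\ge x(p_k)$ for every $p$. Then $\mathcal B=\mathcal B_f$ for some $f$, and (5) completes the proof.

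For $1\le j\le k-1$, let $\mathcal B^j$ be the boundary of the coloring
$$x^j(p_i)=\begin{cases}\max\big(x(p_i),x(p_j)\big),& i\le j,\\[2pt] \min\big(x(p_i),x(p_j)\big),& i>j.\end{cases}$$
In each column this spreads the color of $p_j$ all the way to the terminal of that color, and changes nothing else. So every $t$-link of $\mathcal B^j$ lies in $\mathcal B$.

Let $n_i$ and $n_i^j$ be the weights of the level $i$ $n$-links in $\mathcal B$ and in $\mathcal B^j$. For $a,b,c,d\in\{0,1\}$ we have
$$|\max(a,b)-\max(c,d)|+|\min(a,b)-\min(c,d)|=|a+b-c-d|\le|a-c|+|b-d|.$$
Apply this to $x(p_i),x(p_j),x(q_i),x(q_j)$, multiply by $w_{pq}$, and sum over the pairs of neighbors. This gives $n_i^j+n_j^i\le n_i+n_j$ for $i<j$. Also $n_j^j=n_j$, so
$$\frac1{k-1}\sum_{j=1}^{k-1}\sum_{i=1}^{k-1}n_i^j\;\le\;\sum_{i=1}^{k-1}n_i.$$
Thus, on average over $j$, the $n$-links of $\mathcal B^j$ cost no more than those of $\mathcal B$.

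Suppose that $x(p_{j-1})=0$ and $x(p_j)=1$ for some $p$ and $j$. Then $j\le k-1$, and $t_j^p$ lies in $\mathcal B$ but not in $\mathcal B^j$. The average cost of $\mathcal B^1,\dots,\mathcal B^{k-1}$ is then strictly less than $|\mathcal B|$, which contradicts minimality. ■
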